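# Voronoi Networks and the Size of Their Decision Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Voronoi network (Vnet) classifies a sample by the nearest of $K$ labeled centers. An oblique decision tree (DT) classifies it by a sequence of hyperplane tests. We ask how large one model must be to match the other, and find that the answer is strongly asymmetric. If the feature distribution is a mixture of $M$ log-concave distributions, such as Gaussians, then every Vnet agrees, except with probability $\varepsilon$, with a DT that has at most $(2KM/\varepsilon)^C$ leaves. The constant $C$ is absolute. The dimension $d$ does not enter, and no margin or separation is assumed. In fixed dimension, $K$ times a power of $\log K$ leaves suffice. Both bounds extend to all multiclass linear classifiers. In the other direction, under the uniform distribution on a cube, the worst-case number of centers needed to match a DT with $l$ leaves to a small fixed error has exact order $l^{(d+1)/2}$.**

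***Index Terms*—Decision trees, log-concave distributions, nearest prototype classifiers, pattern recognition, statistical learning theory.**

## I. Introduction

Nearest prototype rules and decision trees are two of the oldest ways of cutting a feature space into convex pieces and giving each piece a class. A rule of the first kind stores $K$ labeled points and gives a sample the label of the closest one. Krishna, Thathachar, and Ramakrishnan [1] named this model the *Voronoi network*. They bounded its generalization error (GE) by the sum of an approximation error (AE) and an estimation error. They derived a parallel bound for DTs, and proposed such bounds as a way to compare classification models analytically.

Their two bounds on AE have the same form, because both come from approximating the Bayes rule on a grid of boxes. Neither model is confined to grids, however. The question behind the proposal therefore remains: if one model solves a problem with a given size, how large must the other be?

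### A. A Note on the Feature Distributions

A probability measure is *log-concave* if it has a log-concave density on some affine subspace. Gaussians, uniform distributions on convex bodies, and point masses are examples. We work with finite mixtures of such measures. Their weights, means, and covariances are unrestricted, and so are the centers of the Vnet. In particular, the centers may form nested clusters at arbitrarily many scales.

### B. Comparison of Vnets and DTs

A Vnet outputs the label of the largest of $K$ affine scores, so it is a special multiclass linear classifier. Daniely *et al.* [2] showed that multiclass linear classifiers can approximate any oblique tree with one score per leaf, and that trees with one leaf per class are strictly weaker.

When more leaves are allowed, the known conversions to trees depend on the dimension or the precision, or else are superpolynomial. Clarkson's search structure [3] gives an exact tree of size about $K^{\lceil d/2\rceil}$. Approximate Voronoi diagrams [4] have nearly linear size in fixed dimension, but they approximate the nearest distance and not the label. DiCicco *et al.* [5] convert integer scores on Boolean inputs into a decision list whose length grows with the magnitude of the weights. Comparing the centers in random order changes the leader about $\ln K$ times, which gives $K^{O(\log K)}$ leaves at a fixed error.

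Among recent work, [6] shows that $O(\log K)$ hyperplanes distinguish $K$ classes in a particular high-dimensional model. In [7], multiclass linear classifiers are learned under log-concave distributions by combining binary classifiers. We know of no earlier polynomial bound on tree size that holds for arbitrary centers and is free of both dimension and margin, even for the standard Gaussian.

Our main theorem gives such a bound for every mixture of log-concave measures, together with a nearly linear bound in fixed dimension. For the reverse conversion, representations of geometric concepts by prototypes were studied by Salzberg *et al.* [8], and Bishop [9] obtained exact representations of size $O(l^{2.5})$ in the plane. We find the sharp exponent for approximate representation in every dimension.

Three familiar ideas appear in the proofs. Listing threshold tests by decreasing value is the usual way to turn a maximum into a decision list (compare [5]). Our potential is a many-component version of the splitting criterion of Kearns and Mansour [10]. The thresholds of Section IV-B are found by region growing [11]. The main new step is to give each center its own precision, so that fine thresholds are used only where they reveal much about the winning center.

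Section II defines the models and Section III formulates the comparison. Section IV proves the main theorem, and Section V draws its consequences. Section VI treats the reverse conversion. Sections VII and VIII give a discussion and a summary. Facts about log-concave measures and the proofs of three lemmas are in the Appendices.

## II. Voronoi Networks and Decision Trees

Let $c_1,\dots,c_K\in\mathbb R^d$ be centers, each with one of $N$ class labels. Define the *scores* and the *regrets*

$$g_j(x)=2\langle c_j,x\rangle-\|c_j\|^2,\qquad \rho_j(x)=\max_i g_i(x)-g_j(x). \tag{1}$$

The Vnet $v$ gives $x$ the label of the largest score, with ties going to the least index. Let $S_j$ be the open convex region on which $g_j$ is the unique largest score. On each region, every regret is a nonnegative affine function.

Section IV uses only the fact that the scores are affine. Its results therefore hold for any *linear classifier with $K$ scores*, meaning the same rule with arbitrary affine $g_j$.

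A DT is a finite binary tree with a class label at each leaf and a test "$f(x)>0$," with $f$ affine, at each internal node. Its size is its number of leaves.

## III. Problem Formulation

Fix a joint distribution of feature vectors and labels, with feature marginal $P$. Let $R[u]$ be the probability that a rule $u$ misclassifies, and let $R^*$ be the Bayes risk. Write $\mathrm{AE}_V(K)$ for the infimum of $R[v]-R^*$ over Vnets with at most $K$ centers. Write $\mathrm{AE}_T(l)$ for the corresponding infimum over DTs with at most $l$ leaves. For any tree $T$,

$$|R[T]-R[v]|\le P(T\ne v), \tag{2}$$

with equality when either rule generates the labels. Thus comparing the models on all problems with marginal $P$ amounts to making $P(T\ne v)$ small.

In Sections IV and V, $P$ is a mixture of $M$ log-concave measures and $0<\varepsilon<1$.

*Remark III.1:* Ties can be removed at a cost of $\varepsilon/2$. Replace $g_j$ by $g_j-j\xi$. As $\xi\downarrow0$, the new rule eventually agrees with $v$ at each point. For all but countably many $\xi$, its ties have probability zero.

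We therefore assume that ties are null, and aim for error $\varepsilon/2$. Restricting each mixture component to each region gives

$$P=P_1+\dots+P_n,\qquad n\le KM. \tag{3}$$

Each *part* $P_i$ is a positive multiple of a log-concave probability measure concentrated on one region.

## IV. Bound on the Number of Leaves

We give two constructions. The first is independent of the dimension, and the second is nearly linear when the dimension is small.

### A. Bound Independent of the Dimension

For a Borel set $A$, define the potential

$$\Psi(A)=\Big(\sum_{i=1}^n\sqrt{P_i(A)}\Big)^2 .$$

It is monotone in $A$ and satisfies $P(A)\le\Psi(A)\le nP(A)$.

*Definition IV.1:* Let $\Omega$ be a convex Borel set with $P(\Omega)>0$. A *sweep* of $\Omega$ consists of an index $p$, called the *pivot*, and a countable, linearly ordered family of tests $g_j-g_p>\theta$ with $\theta>0$. Almost every $x\in\Omega$ with $\rho_p(x)>0$ is required to have a first test that it passes. The *piece* of a test is the set of points of $\Omega$ that pass it and fail all earlier tests. □

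The pieces are disjoint and convex. A point with $\rho_p(x)=0$ passes no test. We shall build a sweep that contracts a power of $\Psi$.

Discard the parts with $P_i(\Omega)=0$, and put

$$\mu_i=\frac{P_i(\,\cdot\cap\Omega)}{P_i(\Omega)},\qquad w_i=\sqrt{\frac{P_i(\Omega)}{\Psi(\Omega)}},\qquad \nu=\sum_i w_i\mu_i .$$

Each $\mu_i$ is log-concave, and the *weights* $w_i$ sum to one. For $A\subseteq\Omega$, write

$$q(A)=\frac{\Psi(A)}{\Psi(\Omega)}=\Big(\sum_i w_i\sqrt{\mu_i(A)}\Big)^2. \tag{4}$$

*Choice of the pivot.* Let $D_{ij}=\int\rho_j\,d\mu_i$. Let $r_j$ be the least $r$ for which the parts with $D_{ij}\le r$ have total weight at least $1/2$. Choose $p$ to minimize $r_p$, and put $F=\rho_p$.

On $\{F>0\}$, define the relative regrets $Z_j=\rho_j/F$, so that

$$g_j-g_p=(1-Z_j)F .$$

If $D_{ip}=0$, then $F=0$ almost surely under $\mu_i$. Otherwise $F>0$ almost surely, by Lemma A.1.

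*Choice of the precisions.* Put $\eta_k=4^{-k}$. Start with $U=\Omega\cap\{F>0\}$ and run rounds $k=200,201,\dots$. In round $k$, as long as some $j$ satisfies

$$\nu(U\cap\{Z_j\le\eta_k\})\ge\eta_k^{1/10},$$

*select $j$ at level $k$* and remove $\{Z_j\le\eta_k\}$ from $U$. Let $U_k$ be what remains after round $k$.

No index is selected twice. At most $\eta_k^{-1/10}$ indices are selected at levels up to $k$, and

$$\nu(U_k\cap\{Z_j\le\eta_k\})<\eta_k^{1/10}\qquad\text{for every }j. \tag{5}$$

Every point of $U_k$ has $Z_j=0$ for some $j$, so $\nu(U_k)\le K\eta_k^{1/10}$. Hence almost every point of the initial set is removed in some round.

*Choice of the tests.* For each $j$ selected at level $k$ and each $m\in\mathbb Z$, include the test

$$g_j-g_p>e^{m\eta_k},\qquad\text{with priority }(m+4)\eta_k .$$

Order the tests by decreasing priority, breaking ties by $j$.

If $x$ passes a test of an index $j$ at level $k$, then $\ln(1-Z_j)\le-Z_j$ shows that its priority is less than

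$$\ln F(x)-Z_j(x)+4\eta_k .$$

On the other hand, suppose that $x$ is removed in round $k'$ by the index $j'$. Then $g_{j'}(x)-g_p(x)\ge e^{-2\eta_{k'}}F(x)$. So $x$ passes a test of $j'$ with priority at least $\ln F(x)+\eta_{k'}$.

Only finitely many tests have priority in any bounded interval. Therefore $x$ has a first passed test, and we have a sweep. If that test belongs to $j$ at level $k$, the two estimates give

$$Z_j(x)+\eta_{k'}<4\eta_k,$$

and in particular $k'\ge k$. It follows that almost every $x$ in the piece of the test with index $j$, level $k$, and threshold $\theta$ satisfies

$$Z_j(x)<4\eta_k,\qquad x\in U_h\ \text{ for }200\le h<k,\qquad \theta<F(x)<2\theta. \tag{6}$$

For the last inequality, note that $x$ fails the test of $j$ with threshold $e^{\eta_k}\theta$. Hence $(1-4\eta_k)F(x)<e^{\eta_k}\theta$.

Let $\sigma_k(\alpha)$ be the sum of $q(A)^\alpha$ over all pieces $A$ of level $k$. The next three lemmas, proved in Appendix II, limit the fragmentation at each level, show that fine levels retain little potential, and give a definite overall loss of potential.

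*Lemma IV.1:* For every $k\ge200$, $\ \sigma_k(1/2)\le40\,\eta_k^{-11/10}$.

*Lemma IV.2:* For every $k\ge400$, $\ \sigma_k(1)\le42\,\eta_k^{1/40}$.

*Lemma IV.3:* There is an absolute constant $\delta\in(0,1/8)$ such that $\sum_k\sigma_k(1)\le1-2\delta$.

*Proposition IV.4:* There is an absolute constant $\gamma\in(0,1/2)$ such that the pieces of this sweep satisfy

$$\sum_A\Psi(A)^{1-\gamma}\le(1-\delta)\,\Psi(\Omega)^{1-\gamma}.$$

*Proof:* For any collection of pieces, Hölder's inequality gives

$$\sum q^{1-\gamma}\le\Big(\sum q\Big)^{1-2\gamma}\Big(\sum q^{1/2}\Big)^{2\gamma}. \tag{7}$$

For $\gamma\le1/200$ and $k\ge400$, Lemmas IV.1 and IV.2 thus give $\sigma_k(1-\gamma)\le42\eta_k^{1/100}$. Choose an absolute $k_1\ge400$ such that these bounds sum to at most $\delta/2$ over $k\ge k_1$.

Next apply (7) to all levels below $k_1$ together. By Lemmas IV.1 and IV.3, their contribution is at most $(1-2\delta)^{1-2\gamma}C_1^{2\gamma}$, with $C_1$ absolute. This is at most $1-3\delta/2$ for a sufficiently small absolute $\gamma$. ■

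*Theorem IV.5:* There is an absolute constant $C$ such that some DT $T$ with at most $(2KM/\varepsilon)^C$ leaves has $P(T\ne v)\le\varepsilon$.

*Proof:* Sweep $\mathbb R^d$, then sweep each piece of positive probability, and continue. By Proposition IV.4, the sum of $\Psi^{1-\gamma}$ over the sets of all generations is at most $n/\delta$.

Put $\zeta=(\varepsilon\delta/(2n))^{1/\gamma}$, and call one of these sets *large* if $\Psi\ge\zeta$. The root is large, and so is the parent of every large set. There are at most $n/(\delta\zeta)$ large sets. The remaining sets have total probability at most

$$\sum_{\Psi(A)<\zeta}\Psi(A)\le\zeta^\gamma n/\delta=\varepsilon/2 .$$

Define a tree for each large set recursively. It asks, in their given order, only those tests whose pieces are large. At the first test passed, it enters the tree of that piece. If no test is passed, it outputs the label of the pivot. The tree for the root has one leaf for each large set.

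Outside the sets that are not large and a null set, a point $x$ is routed through the large sets that contain it. It stops at one whose pivot has $\rho_p(x)=0$, and so receives the correct label. Remark III.1 accounts for the other $\varepsilon/2$. Finally, $n/(\delta\zeta)\le(2KM/\varepsilon)^C$ for an absolute $C$. ■

### B. Bound in Low Dimensions

*Definition IV.2:* A nonempty set $A$ is *$\tau$-flat* if it lies in one region $S_i$ and $\sup_A\rho_j\le(1+\tau)\inf_A\rho_j$ for every $j$. □

Nonempty subsets of $\tau$-flat sets are again $\tau$-flat.

*Lemma IV.6:* Let $\tau\le1/(40\ln^2(eJ))$. For any $J$ sets that are $\tau$-flat, some DT with at most $8J$ leaves agrees with $v$ on their union.

*Proof:* Put $\lambda=1/\ln(eJ)$ and $\alpha=1+2\lambda$. Then $J^\alpha\le8J$ and

$$\Big(\frac{2+\lambda}{1+\lambda}\Big)^{\alpha}\ge2. \tag{8}$$

We show by induction that a family of $J'\le J$ flat sets needs at most $(J')^\alpha$ leaves. If all members lie in the same region, one leaf suffices.

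Otherwise, maximize $\sup_A\rho_b$ over members $A$ and over indices $b$ whose region contains a member. Let $\Delta>0$ be the maximum, attained at $A\subseteq S_a$ and $b$. Put $f=g_a-g_b=\rho_b-\rho_a$. Then $f\ge\Delta/2$ on $A$, and $f<0$ on any member in $S_b$. On each member, $f$ varies by at most $2\tau\Delta$.

Let $H=\lceil2\ln^2(eJ)\rceil$, and consider the thresholds $\theta_s=3\tau\Delta s$ for $0\le s\le2H$. They lie in $[0,\Delta/2)$. Let $L_s$ count the members contained in $\{f\le\theta_s\}$, let $R_s$ count those contained in $\{f>\theta_s\}$, and let $C_s$ count the rest. Then

$$L_s,R_s\ge1,\qquad L_{s+1}\ge L_s+C_s,\qquad R_{s-1}\ge R_s+C_s .$$

Some $s$ has $C_s\le\lambda\min(L_s,R_s)$. Suppose not. If $L_H\le R_H$, then $L_s\le R_s$ for all $s\le H$, and so $L_H\ge(1+\lambda)^H>J$. If $L_H>R_H$, the same argument from the other end gives $R_H>J$. Both are impossible.

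Split at such a threshold. Dropping the subscript, the two sides receive $L+C$ and $R+C$ flat sets, and both numbers are less than $J'=L+R+C$. Say $L\le R$. Convexity and (8) give

$$(L+R+C)^\alpha-(R+C)^\alpha\ge(2L+C)^\alpha-(L+C)^\alpha\ge(L+C)^\alpha,$$

which completes the induction. ■

*Theorem IV.7:* Put $B=2d\ln(eKM)/\varepsilon$. Some DT $T$ with at most $KMB^{28d}$ leaves has $P(T\ne v)\le\varepsilon$.

*Proof:* Put $\kappa=\varepsilon/(4d)$ and $\tau=B^{-20}$. Normalize one part to a probability measure. A point mass is covered by one flat set. Otherwise, choose coordinates on the affine hull of its support in which the mean is $0$ and the covariance is the identity.

Let $\Omega$ be the convex set on which the density is positive. It lies in one region. By Lemma A.3, $(1-\kappa)\Omega$ has probability at least $1-\varepsilon/4$.

Each $\rho_j$ is affine and nonnegative on $\Omega$. Hence $\rho_j\ge\kappa\rho_j(0)$ on $(1-\kappa)\Omega$. The length of its gradient equals its standard deviation, which is at most its mean $\rho_j(0)$ by fact (F2) of Appendix I. So every nonempty subset of $(1-\kappa)\Omega$ with diameter at most $\kappa\tau$ is $\tau$-flat.

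By Chebyshev's inequality, the ball of radius $2\sqrt{d/\varepsilon}$ has probability at least $1-\varepsilon/4$. It is covered by at most

$$(17d^2\varepsilon^{-3/2}/\tau)^d\le B^{25d}$$

cubes of diameter at most $\kappa\tau$.

Doing this for every part, we cover all but $\varepsilon/2$ of $P$ by $J\le KMB^{25d}$ flat sets. Since $B\ge2$ and $\ln(eJ)\le13B^2$, Lemma IV.6 applies. It gives at most $8J\le KMB^{28d}$ leaves. ■

### C. The Main Theorem

*Theorem IV.8:* There is an absolute constant $C$ with the following property. Let $P$ be a mixture of $M$ log-concave measures on $\mathbb R^d$, and let $0<\varepsilon<1$. Let $v$ be a Vnet with $K$ centers, or any linear classifier with $K$ scores. Then there is a DT $T$ with $P(T\ne v)\le\varepsilon$ whose number of leaves is at most

$$\ell(K,\varepsilon)=\min\left\{\Big(\frac{2KM}{\varepsilon}\Big)^{C},\ \ KM\Big(\frac{2d\ln(eKM)}{\varepsilon}\Big)^{28d}\right\}. \tag{9}$$

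Every test of $T$ compares the difference of two scores with a constant.

*Proof:* Combine Theorems IV.5 and IV.7. Both constructions use only tests of the stated form. ■

## V. Implications of the Theorem

### A. Problems That Are Solved Efficiently

By (2), whatever the conditional distribution of the labels,

$$\mathrm{AE}_T(\ell(K,\varepsilon))\le\mathrm{AE}_V(K)+\varepsilon. \tag{10}$$

In [1], a problem counts as efficiently approximable when its AE decays like a power of the model size. Suppose that $\mathrm{AE}_V(K)=O(K^{-t})$. Taking $\varepsilon=K^{-t}$ gives

$$\mathrm{AE}_T(l)=O\big(l^{-t/(C(1+t))}\big).$$

The exponent does not depend on $d$. So whenever Vnets escape the curse of dimensionality under such a feature distribution, oblique DTs do too.

### B. Generalization Error

On $m\ge2$ points, DTs with at most $l$ leaves produce at most $(C_2Nm^{d+1})^l$ labelings, with $C_2$ absolute. Let $\hat T$ minimize the empirical risk among DTs with at most $l=\ell(K,\varepsilon)$ leaves. By (10) and the Vapnik–Chervonenkis inequality [12], with probability at least $1-\beta$,

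$$R[\hat T]-R^*\le\mathrm{AE}_V(K)+\varepsilon+O\left(\sqrt{\frac{l\,(d\ln m+\ln N)+\ln(1/\beta)}{m}}\right).$$

Thus trees compete with the best $K$-center Vnet from a sample that is polynomial in $KM/\varepsilon$ and nearly linear in $d$.

### C. Dependence on the Dimension

For fixed $M$ and $\varepsilon$, the bound (9) is $K^{1+o(1)}$ whenever $d=o(\log K/\log\log K)$.

In fixed dimension, log-concavity can be dropped. Any distribution with a density is within $\varepsilon/2$ in total variation of a finite mixture of uniform distributions on boxes. Hence, for every density, $O(K\log^{28d}K)$ leaves suffice. The implied constant depends on the density and on $\varepsilon$, but not on the Vnet.

### D. Equivalence with Linear Classifiers

By [2, Theorem 3.5], under any distribution, a DT with $l$ leaves is approximated arbitrarily well by a linear classifier with $l$ scores. Theorem IV.8 supplies the converse. Under log-concave distributions, the two models are polynomially equivalent, uniformly in the dimension. For fixed dimension and error, they are equivalent up to logarithmic factors.

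For example, the Bayes rule for $N$ Gaussian classes with a common nonsingular covariance has $N$ affine scores. A DT with at most $(2N^2/\varepsilon)^C$ leaves therefore comes within $\varepsilon$ of the Bayes risk, for all means, priors, and dimensions.

## VI. Bound on the Number of Centers

The scores of a Vnet have no free constant terms, so the result of [2] does not apply to Vnets. The next theorem measures the effect of this restriction.

*Theorem VI.1:* Let $d\ge2$, and let $P$ be uniform on $[0,1]^d$.

1. For every $\varepsilon\in(0,1)$ and every DT $T$ with $l$ leaves, some Vnet $v$ with $O_{d,\varepsilon}(l^{(d+1)/2})$ centers has $P(v\ne T)\le\varepsilon$.
2. There are $\varepsilon_d,c_d>0$ such that, for all large $l$, some two-class axis-parallel DT $T$ with at most $l$ leaves has the following property. Every Vnet with $P(v\ne T)\le\varepsilon_d$ has at least $c_d\,l^{(d+1)/2}$ centers, wherever in $\mathbb R^d$ they are placed.

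*Proof of part 1:* At scale $l^{-1/2}$, a typical leaf is thin in at most one direction. We place the centers on curves that follow these directions.

*The leaves.* Ignore the leaves of volume less than $\varepsilon/(3l)$. Each remaining leaf $A$ is convex. John's theorem gives a point $z$ and a centered ellipsoid $E$ with $z+E\subseteq\bar A\subseteq z+dE$. Let $a_1\le\dots\le a_d$ be its semiaxes, and let $n_A$ be a unit vector along the shortest one.

Put $\kappa=\varepsilon/(6d)$. Since $\operatorname{vol}A=O_d(a_2^2)$, we have $\kappa a_2\ge\varrho$ for every remaining leaf, where $\varrho=c(d,\varepsilon)\,l^{-1/2}$.

Let $A'$ and $A''$ be the interior of $A$ contracted toward $z$ by the factors $1-\kappa$ and $1-2\kappa$. The sets $A''$ cover all but $2\varepsilon/3$ of the cube, and

$$A''+\kappa E\subseteq A',\qquad A'+\kappa E\subseteq A. \tag{11}$$

The set $\kappa E$ contains a ball of radius $\kappa a_1$ and a disc of radius $\varrho$ orthogonal to $n_A$.

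Take $x\in A_1'$ and $y\in A_2'$ in different leaves, and let $\sigma$ be the sine of the angle between $n_{A_1}$ and $n_{A_2}$. The two discs centered at $x$ and $y$ are disjoint. If $\sigma>0$, their hyperplanes have a common point within $\|x-y\|/\sigma$ of $x$, and hence within $2\|x-y\|/\sigma$ of $y$. Therefore

$$\sigma\le2\|x-y\|/\varrho. \tag{12}$$

*The curves.* Cover the cube by a grid of cubes of diameter $L=10^{-4}\varrho$. In each grid cube that meets some $A''$, fix such a point $o$ and put $n_0=n_A$.

At every point of every $A'$ within distance $10L$ of $o$, define $\mathbf n=n_A/\langle n_A,n_0\rangle$. By (12), this field has Lipschitz constant at most $1/(100L)$. It takes values in the convex set

$$\{u:\ \langle u,n_0\rangle=1,\ \|u-n_0\|\le1/100\}.$$

Kirszbraun's theorem, followed by projection onto this set, extends it to $\mathbb R^d$ with the same properties.

Let $s\le L$. Take an $s$-net, of size $O_d((L/s)^{d-1})$, of the disc of radius $2L$ about $o$ orthogonal to $n_0$. From each net point, draw the integral curve $\Gamma(t)$, $|t|\le L$, of $\mathbf n$. These curves stay within $4L$ of $o$. By Gronwall's inequality, every point of the grid cube is within $2s$ of one of them.

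Over all grid cubes, the points within $20s$ of an endpoint of a curve have volume $O_d(s/L)$. Choose $s=c'(d,\varepsilon)L$ to make this at most $\varepsilon/3$.

*The centers.* On each curve, put centers at the parameters that are multiples of $s$. For each remaining leaf $A$, also put centers at a maximal $(\kappa a_1/2)$-separated subset of $\{t:\Gamma(t)\in A'\}$. Label each center by $T$.

There are $O_d(s^{-d})=O_{d,\varepsilon}(l^{d/2})$ centers of the first kind. If a curve meets $A'$, then $|\langle\Gamma',n_A\rangle|\ge0.9$ along its whole length. Since $A$ has width at most $2da_1$ in direction $n_A$, the curve carries $O_{d,\varepsilon}(1)$ centers of the second kind for $A$.

The number of grid cubes whose curves can meet $A$ is

$$O_d\Big(L^{-d}\prod_k(a_k+L)\Big)=O_d\big(L^{-d}\operatorname{vol}A+L^{1-d}\big),$$

because $a_2\ge L$. Each has $O_{d,\varepsilon}(1)$ curves. Summing over the leaves gives $O_{d,\varepsilon}(l^{(d+1)/2})$ centers.

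*Correctness.* Let $x\in A''$ be more than $20s$ from all endpoints. Its nearest center is some $\Gamma(t_1)$, at distance at most $4s$. Thus $x$ is within $10L$ of the point $o$ belonging to this curve, and $|\langle\Gamma',n_A\rangle|\ge0.9$.

Hence some $t_0$ with $|t_0-t_1|\le5s$ has $\Gamma(t_0)-x\perp n_A$. We have $\|\Gamma(t_0)-x\|\le10s\le\varrho$, so (11) gives $\Gamma(t_0)\in A'$. In particular, $\Gamma'(t_0)$ is parallel to $n_A$.

Write $\Gamma(t)=\Gamma(t_0)+(t-t_0)\Gamma'(t_0)+e(t)$, where $\|e(t)\|\le(t-t_0)^2/(100L)$. Then

$$\|\Gamma(t)-x\|^2-\|\Gamma(t_0)-x\|^2=\|\Gamma(t)-\Gamma(t_0)\|^2+2\langle e(t),\Gamma(t_0)-x\rangle,$$

which lies between $0.8(t-t_0)^2$ and $1.3(t-t_0)^2$.

Some center on the curve has $|t-t_0|\le\kappa a_1/2$. Since $\Gamma(t_1)$ is at least as near to $x$, it follows that $\|\Gamma(t_1)-\Gamma(t_0)\|<\kappa a_1$. By (11), $\Gamma(t_1)\in A$, and so $v(x)=T(x)$. ■

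*Proof of part 2:* Here $c$ and $C$ denote positive constants that depend only on $d$. Let $\Lambda$ be a large multiple of $d$, also depending only on $d$. Let $n$ be a multiple of $\Lambda$, and put $s=1/n$ and $b=100d$.

Cut the cube along $x_d$ into $n$ slabs of thickness $s$, and give them the types $1,\dots,d$ cyclically. Define

$$T(x)=\begin{cases}(-1)^{\lfloor bnx_i\rfloor}&\text{on slabs of type }i<d,\\(-1)^{\lfloor bn^2x_d\rfloor}&\text{on slabs of type }d.\end{cases}$$

Up to a null set, this is an axis-parallel DT with $bn^2$ leaves. It suffices to show that $K\ge cn^{d+1}$.

Let $a(x)$ be the center nearest to $x$. Divide the cube into cubes $Q$ of side $h=\Lambda s$. Call $Q$ *far* if the distance $r$ from its midpoint to the nearest center is at least $\sqrt d\,h$. We claim that $v$ errs on a fraction at least $c$ of every far cube.

On a far cube, put $u(x)=(a(x)-x)/r$, so that $1/2\le\|u\|\le2$. Almost everywhere, $a$ is the gradient of the convex function $\frac12\max_j g_j$. Its distributional derivative is thus a positive semidefinite matrix of measures. The total variation of each entry is at most the mass of the trace.

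Since $a$ varies by at most $4r$ on $Q$, integration along coordinate lines bounds this mass, in the interior of $Q$, by $4drh^{d-1}$. Consequently, the variation of $u$ along a segment that crosses $Q$ in direction $x_d$ is at most $C$ on average, with $C$ independent of $\Lambda$.

Each such segment crosses $\Lambda/d$ periods of $d$ slabs. If $\Lambda$ is large, then for at least half of the pairs (segment, period), $u$ varies by at most $1/(4\sqrt d)$. For such a pair, some coordinate satisfies $|u_i|\ge1/(4\sqrt d)$ throughout the period.

Let $G$ consist of the points $x\in Q$ that satisfy the following conditions:

- $x$ is in the middle third of its slab;
- $x$ is at least $s/3$ from the boundary of $Q$;
- $|u_i(x)|\ge1/(4\sqrt d)$, where $i$ is the type of its slab.

For large $\Lambda$, we obtain $\operatorname{vol}G\ge\operatorname{vol}Q/(12d)$.

For $x\in G$, the segment $x+\tau u(x)$, $0\le\tau\le s/6$, stays in $Q$ and in its slab. It advances by at least two stripe widths. So $T(x+\tau u(x))\ne T(x)$ for at least a third of these $\tau$. By averaging, a single $\tau$ has this property for at least a third of $G$.

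The map $x\mapsto x+\tau u(x)$ contracts each Voronoi region toward its own center. It is injective, preserves $v$, and has Jacobian $(1-\tau/r)^d\ge2^{-d}$. Wherever it changes $T$, the Vnet errs at the point or at its image. Hence the errors in $Q$ have volume at least $\operatorname{vol}G/(3(1+2^d))$, which proves the claim.

For small $\varepsilon_d$, the far cubes therefore fill at most half of the volume. Let $W$ be the part of the slabs of type $d$ that lies in the other cubes. Then

$$\int_WvT\ge\frac1{2d}-2\varepsilon_d\ge\frac1{4d}. \tag{13}$$

Every point of $W$ is within $2\sqrt d\,h$ of its nearest center. Thus each set $S_j\cap W$ meets at most $C$ cubes $Q$. Within one cube, a line in direction $x_d$ meets it in at most $\Lambda$ intervals. On each interval, the integral of $T$ is at most $1/(bn^2)$ in absolute value. Therefore

$$\Big|\int_{S_j\cap W}T\Big|\le Ch^{d-1}\Lambda n^{-2}=O_d(n^{-(d+1)}).$$

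Since $v$ is constant on each $S_j$, comparison with (13) gives $K\ge cn^{d+1}$. ■

## VII. Discussion

The exponent $C$ produced by the proof of Theorem IV.5 is very large, and we have not tried to reduce it. Its best value is left open. In particular, we do not know whether $K^{1+o(1)}$ leaves suffice in every dimension.

The trees are built from the Vnet and the distribution. Section V-B assumes that the empirical risk can be minimized, as does [1], and says nothing about the time this takes. The theorems also control only the number of leaves. The trees of Section IV-A contain long decision lists and need not be shallow.

Theorem IV.5 uses log-concavity only through Lemma A.1, applied after conditioning on convex sets. It therefore extends to any family of measures that is closed under such conditioning and satisfies that lemma.

## VIII. Summary

We have compared Vnets and oblique DTs by the size each needs to reproduce the other. For mixtures of log-concave feature distributions, DTs reproduce Vnets and all multiclass linear classifiers at a polynomial cost that is independent of the dimension. In fixed dimension, the cost is nearly linear for every density. For uniform features on a cube, Vnets reproduce DTs at a worst-case cost of exact order $l^{(d+1)/2}$. Thus the two models are not interchangeable, despite the similarity of their classical error bounds.

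## Appendix I. Some Results on Log-Concave Measures

We use two standard facts.

**(F1)** Conditioning on a convex set of positive measure preserves log-concavity, and so does taking an affine image [13].

**(F2)** A nonnegative log-concave random variable $f$ satisfies $Ef^2\le2(Ef)^2$ [14].

The first estimate below is known (compare [15]). We include a proof to fix the constant.

*Lemma A.1:* Let $\mu$ be log-concave, and let $f$ be affine and almost surely nonnegative, with mean $m>0$. Then, for $t>0$,

$$\mu(f\le tm)\le11t,\qquad \mu(f\ge m/t)\le t .$$

*Proof:* The second bound is Markov's inequality. The first is trivial if $t>1/2$ or if $f$ is almost surely constant.

Otherwise $f$ has a log-concave density $\varphi$. Take $s\le m/2$ with $\varphi(s)=H>0$, and put $\Delta=e/H$. Then $\varphi(s+\Delta)\le H/e$, since otherwise the integral over $[s,s+\Delta]$ would exceed one. Log-concavity now gives $\varphi(y)\le He^{-(y-s)/\Delta}$ for $y\ge s+\Delta$. Hence

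$$m\le s+\Delta+H\Delta^2/e=s+2\Delta .$$

Thus $\varphi\le4e/m<11/m$ on $[0,m/2]$. □

*Lemma A.2:* Let $\mu$ be log-concave, and let $f$ and $F$ be affine and almost surely nonnegative, with $EF>0$. Put $Z=f/F$ and $z=Ef/EF$. For $s,t>0$,

$$\mu(Z\le s)\le12\sqrt{s/z}\qquad\text{if }z>0, \tag{14}$$

$$\min\{\mu(Z\le s),\ \mu(Z\ge t)\}\le12(s/t)^{1/4}. \tag{15}$$

*Proof:* If $z=0$, then $Z=0$ almost surely and (15) holds. Otherwise put $u=\sqrt{s/z}$. If $f>uEf$ and $F<EF/u$, then $Z>s$. So Lemma A.1 gives (14). Exchanging $f$ and $F$ gives $\mu(Z\ge t)\le12\sqrt{z/t}$. Multiplying the two bounds gives (15). □

*Lemma A.3:* Let $\mu$ have mean $0$ and a log-concave density $\varphi$ on $\mathbb R^k$, and put $\Omega=\{\varphi>0\}$. For $0<\kappa<1$, we have $(1-\kappa)\Omega\subseteq\Omega$ and $\mu((1-\kappa)\Omega)\ge(1-\kappa)^k$.

*Proof:* The convex set $\Omega$ contains the mean, which gives the inclusion. Let $Y$ have law $\mu$. By log-concavity,

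$$\mu((1-\kappa)\Omega)=(1-\kappa)^k\int_\Omega\varphi((1-\kappa)y)\,dy\ge(1-\kappa)^kE\Big(\frac{\varphi(0)}{\varphi(Y)}\Big)^\kappa .$$

The expectation is at least one by Jensen's inequality, since $E\ln\varphi(Y)\le\ln\varphi(0)$. □

## Appendix II. Proofs of Lemmas IV.1–IV.3

For a selected index $j$, let $E_j$ be the union of the pieces of its tests. Parts with $D_{ip}=0$ give measure zero to every piece.

*Proof of Lemma IV.1:* Fix a part with $D=D_{ip}>0$ and an index at level $k$. Put $\eta=\eta_k$. By (6) and Lemma A.1, the piece $A_m$ with threshold $e^{m\eta}$ satisfies

$$\mu_i(A_m)\le\min\{22e^{m\eta}/D,\ De^{-m\eta}\}\le22e^{-|m\eta-\ln D|}.$$

Therefore

$$\sum_m\sqrt{\mu_i(A_m)}\le\frac{2\sqrt{22}}{1-e^{-\eta/2}}\le\frac{40}{\eta}.$$

Average this with the weights $w_i$, and sum over the at most $\eta^{-1/10}$ indices at level $k$. □

*Proof of Lemma IV.2:* Put

$$\eta=\eta_k,\qquad h=\lfloor k/2\rfloor,\qquad u=\eta^{1/40},\qquad \beta=17\eta^{1/8}.$$

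Then $200\le h<k$, $\ \sqrt\eta\le\eta_h\le2\sqrt\eta$, and $\beta\le u/2$. Say that part $i$ is *attached* to an index $j$ of level $k$ if

$$\mu_i(E_j)>\beta\quad\text{and}\quad\mu_i(U_h)\ge u .$$

For such a part, (6) gives $\mu_i(Z_j\le4\eta)>\beta$. Since $12(4\eta/\eta_h)^{1/4}\le\beta$, inequality (15) forces $\mu_i(Z_j\ge\eta_h)\le\beta$. Hence

$$\mu_i(U_h\cap\{Z_j\le\eta_h\})\ge u/2 .$$

By (5), the parts attached to $j$ have total weight at most $2\eta_h^{1/10}/u\le3u$.

For a piece $A\subseteq E_j$, split the sum in (4) into attached and unattached parts. The Cauchy–Schwarz inequality gives

$$q(A)\le6u\,\nu(A)+2\sum_{i\text{ not attached to }j}w_i\mu_i(A). \tag{16}$$

Now fix $i$, and sum $\mu_i(E_j)$ over the indices $j$ of level $k$ to which $i$ is not attached. If $\mu_i(U_h)<u$, the sum is less than $u$, because the sets $E_j$ are disjoint and lie in $U_h$ up to null sets. Otherwise, it is at most $\eta^{-1/10}\beta=17u$. Summing (16) over all pieces of level $k$ gives $\sigma_k(1)\le6u+34u\le42u$. □

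*Proof of Lemma IV.3:* Put $b=\eta_{400}^{1/10}=4^{-40}$, so that $\eta_{200}=b^5$, and put $\delta=b/800$. Suppose that $\sum_Aq(A)>1-2\delta$. We find an index that would have been a better pivot than $p$.

Consider the vectors $y_i=(\sqrt{\mu_i(A)})_A$ in $\ell^2$, indexed by the pieces. They have norm at most one. By (4), their weighted mean is $\bar y=(\sqrt{q(A)})_A$. Thus

$$\sum_iw_i\|y_i-\bar y\|^2\le1-\|\bar y\|^2<2\delta .$$

Call part $i$ *typical* if $\|y_i-\bar y\|\le\sqrt{8\delta}=\sqrt b/10$. The typical parts have total weight greater than $3/4$.

By Lemma IV.2, the levels $k\ge400$ contribute less than $1/4$ to $\sum_Aq(A)$. The lower levels thus contribute at least $1/2$, and they contain at most $1/b$ indices. So the pieces of one such index $j$ contribute at least $b/2$.

Restrict the vectors to these pieces. For every typical $i$, we get

$$\mu_i(E_j)\ge\big(\sqrt{b/2}-\sqrt b/10\big)^2\ge b/4 .$$

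In particular, $D_{ip}>0$. By (6), $Z_j<4b^5$ almost everywhere on $E_j$. Hence (14) gives

$$D_{ij}\le10^4b^3D_{ip}\qquad\text{for every typical }i. \tag{17}$$

The parts with $D_{ip}\le r_p$ have weight at least $1/2$. So one of them, say $i_0$, is typical, and it follows that $r_p>0$.

Let $W$ be the union of the pieces with threshold at most $4r_p$. Markov's inequality and (6) give $\mu_{i_0}(W)\ge3/4$. Every typical $i$ has $\|y_i-y_{i_0}\|\le1/5$, and therefore $\mu_i(W)\ge1/4$.

Since $F<8r_p$ almost everywhere on $W$, Lemma A.1 gives $1/4\le88r_p/D_{ip}$. That is, $D_{ip}\le352r_p$. Together with (17), this shows that $D_{ij}\le r_p/2$ for every typical part. Hence $r_j\le r_p/2<r_p$, contradicting the choice of $p$. □
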